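\documentclass[10pt,a4paper]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[tiny]{titlesec}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Eg}[Thm]{Example}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\title{Optimal model-free universal portfolios in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

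\begin{document}
\maketitle

\begin{abstract}
We study, path by path and in continuous time, how closely one can track the best convex combination of $m+1$ path-dependent allocation strategies. Chiu \cite{HC} obtained a Gaussian formula for the tracking ratio of Cover's portfolio when prices have finite quadratic variation and bounded relative jumps, and the maximiser is interior and non-degenerate. We prove a Gaussian formula which requires only that the convex combinations be self-financing. It identifies the factor left undetermined in the earlier asymptotics.

We then find the optimal tracking error in log wealth up to $o(1)$. Over all paths with realised variance at most $v$, it equals
\[
\frac m2\ln v+m\ln\ln v+\ln\frac{m+1}{(8\pi m)^{m/2}}+o(1).
\]
Explicit mixtures achieve this value for arbitrary input strategies. For constant rebalanced portfolios, no self-financing strategy with positive wealth does better. When jumps are bounded, the iterated logarithm disappears and we again find the constant. When $v$ is not known in advance, an integral test decides which bounds can be achieved.
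\end{abstract}

\noindent\textbf{Keywords:} Universal portfolio; model-free finance; realised variance; jumps; minimax regret.

\tableofcontents

\section{Introduction}

A universal portfolio is a strategy whose wealth $\widehat W$ stays close to the wealth $W^*$ of the best member of a family, selected with hindsight. Cover \cite{TC} constructed one for constant rebalanced portfolios in discrete time, and Jamshidian \cite{FJ} carried the construction over to It\^o processes. Ordentlich and Cover \cite{OC} found the smallest ratio $W^*/\widehat W$ that can be guaranteed over $n$ periods. For $m+1$ assets it has order $n^{m/2}$.

A guarantee expressed through $n$ says nothing when trading is continuous. Chiu \cite[Thm.~5.26, Cor.~5.28]{HC} gave a path-by-path substitute for the convex hull of cash and $m$ path-dependent strategies:
\begin{equation}\label{eq:old}
\frac{W^*_t}{\widehat W_t}\sim\frac{\sqrt{\det\Sigma_t}}{(1-\delta_t)^m\,m!\,(2\pi)^{m/2}}.
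\end{equation}
Here $\Sigma_t$ is the quadratic covariation of the returns of the strategies. Prices must have finite quadratic variation and relative jumps in a fixed interval $(-\delta_-,\delta_+)$. The eigenvalues of $\Sigma_t$ must diverge, and the best weights must converge to an interior point. The number $\delta_t$ is only known to lie in $[-\delta_+,\delta_-]$. An investor cannot check these assumptions in advance, and without them the error of Cover's portfolio can grow arbitrarily fast (Example~\ref{eg:fail}).

In this article we remove the assumptions and find the best possible error. Our first result, Theorem~\ref{thm:ratio}, is a Gaussian formula for $\widehat W/W^*$ that holds at every time and on every path. Its correction factor is bounded in terms of $m$ alone, and tends to $1$ when no single jump dominates. This gives \eqref{eq:old} with an identified constant and a rate of convergence, and also the error for maximisers on the boundary.

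Our main result, Theorem~\ref{thm:main}, concerns all self-financing strategies. Let $Q$ be the realised variance of the log wealths of the inputs, relative to one of them. The smallest ratio that can be guaranteed on $\{Q\le v\}$ is asymptotically
\begin{equation}\label{eq:new}
J_K\Big(\frac{v}{2\pi}\Big)^{m/2}
\qquad\text{or}\qquad
(m+1)\Big(\frac{v}{8\pi m}\Big)^{m/2}(\ln v)^m .
\end{equation}
The first value applies when the jumps lie in a bounded set $K$, with $J_K$ given by \eqref{eq:J}. The second applies when they are unrestricted. We also treat jump bounds that grow with $v$. Without knowledge of $v$, for each $\alpha>0$ a single strategy has, on every path, an error in log wealth of at most
\[
\frac m2\ln \bar Q_t+m\ln\ln \bar Q_t+(1+\alpha)\ln\ln\ln \bar Q_t+O(1),\qquad \bar Q_t:=Q_t+16,
\]
and this is impossible for $\alpha=0$. The upper bounds hold for arbitrary inputs. The lower bounds are proved for constant rebalanced portfolios. Throughout, $m$ is fixed.

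\subsection{Literature positioning}

\paragraph{Model-free approaches}
We work with the causal calculus and the self-financing concept of Chiu and Cont \cite{CC2,CC3}, as applied to allocations in \cite{HC}, which is the closest earlier work. Cuchiero, Schachermayer and Wong \cite{CSW} and Allan, Cuchiero, Liu and Pr\"omel \cite{All} obtain first-order results for infinite-dimensional families on continuous paths. We do not consider such families. Han and Schied \cite{HS} construct mixtures of constant rebalanced portfolios in F\"ollmer's calculus.

\paragraph{Bounds in terms of variation}
In discrete time, Hazan and Kale \cite{HK} bound the error by a multiple of the logarithm of a variation of the price relatives, provided these stay away from zero. Tsai, Lin and Li \cite{TLL} obtain data-dependent bounds without that condition. Their bounds grow with the number of periods, so they do not pass to continuous time. In the Black--Scholes model with one stock, Ordentlich and Cover \cite{OC} price the claim $W^*$ at $1+\sqrt{v/2\pi}$; see also Garivaltis \cite{AG}. The values \eqref{eq:new} are model-free counterparts of this price. Agrawal and Ramdas \cite{AR} obtain an iterated logarithm of a different kind: theirs bounds the error on paths where wealth stays bounded, while ours is a worst-case cost of jumps.

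\paragraph{Methods}
The inequalities \eqref{eq:sandwich} are those of self-concordant functions \cite{NN}; for Laplace approximation under related conditions, see Spokoiny \cite{VS}. The lower bounds start from Shtarkov's normalised maximum likelihood \cite{YS}, as in \cite{OC}. Constants of Jeffreys type, and priors reinforced near the boundary, come from Rissanen \cite{JR} and Xie and Barron \cite{XB}. Shrinking the simplex towards the maximiser is a device of Blum and Kalai \cite{BK}. In our problem the market chooses the information matrix, which leads to locally optimal designs \cite{Ch,KW}. For $m=1$, the priors used for unknown $v$ behave near the endpoints like those of Robbins \cite{HR}.

\begin{table}[htbp]
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llllcc}
\toprule
\textbf{Article}&\textbf{Time}&\textbf{Jumps}&\textbf{Maximiser}&\textbf{Scale}&\textbf{Minimax constant}\\
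\midrule
Cover \cite{TC}&discrete&bounded&interior&$n$&no\\
Ordentlich--Cover \cite{OC}&discrete&any&any&$n$&yes\\
Hazan--Kale \cite{HK}&discrete&bounded&any&variation&no\\
Chiu \cite{HC}&continuous&bounded&interior&$\Sigma$&no\\
\midrule
This article&continuous&any&any&$Q$&yes\\
\bottomrule
\end{tabular}
\caption{Logarithmic tracking bounds without probability.}
\end{table}

\section{Notations}

Let $D$ be the set of c\`adl\`ag paths $x:\R_+\to\R^d$ whose values and left limits have positive components. We write $x_t$ for the path stopped at $t$, and $x_{t-}:=x_t-\Delta x(t)\I_{[t,\infty)}$. Fix partitions $\pi_n=\{0=t_0<t_1<\cdots\}$ which exhaust $\R_+$ and whose mesh vanishes on compacts. Put
\[
x^n:=\sum_{t_i\in\pi_n}x(t_{i+1})\I_{[t_i,t_{i+1})},\qquad t'_n:=\max\{t_i\in\pi_n: t_i<t\},
\]
with $\max\emptyset:=0$. The paths with finite quadratic variation along $(\pi_n)$, in the sense of \cite{HF}, form the set $QV$.

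Let $\Delta_m:=\{b\in\R^m_+:\sum_{k=1}^m b_k\le1\}$, with vertices $\e_0:=0,\e_1,\dots,\e_m$. A weight $b$, a difference of weights $h$ and a log return $y$ receive the additional components
\[
b_0:=1-\sum_{k=1}^m b_k,\qquad h_0:=-\sum_{k=1}^m h_k,\qquad y_0:=0.
\]
Inner products and the Euclidean norm $|\cdot|$ do not include them. Exponentials and quotients of vectors are taken componentwise. We write $\|h\|_A^2:=h'Ah$, and $\preceq$ for the Loewner order. Define
\[
\ell_b(y):=\sum_{k=0}^m b_ke^{y_k},\qquad g_b(y):=\frac{e^y-1}{\ell_b(y)},\qquad p_k:=\frac{b_ke^{y_k}}{\ell_b(y)},\qquad q_k:=p_k-b_k.
\]
Then $(p_k)_{k=0}^m$ is a probability vector, $g_b(y)=y+O(|y|^2)$, and
\begin{equation}\label{eq:g}
\frac{\ell_{b+h}(y)}{\ell_b(y)}=1+g_b(y)\cdot h,\qquad g_b(y)\cdot h=\sum_{k=0}^m p_k\frac{h_k}{b_k}\quad\text{for interior }b.
\end{equation}
Finally, $\omega(\xi):=\xi-\ln(1+\xi)$ for $\xi>-1$, and $\omega(\xi):=\infty$ otherwise. For $\xi>-1$ we have
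\begin{equation}\label{eq:omega}
\omega(\xi)=\xi^2\int_0^1\frac{z}{1+z\xi}\,dz.
\end{equation}

\section{Foundation}

This section collects what we need from \cite{CC2,CC3,HC}.

\begin{Def}[Domain]
A non-empty set $\Omega\subset D$ is \emph{generic} if, for $x\in\Omega$ and $t\ge0$, it contains $x^n_t$ for all large $n$ (when $t>0$), and contains $x_{t-}+z\I_{[t,\infty)}$ for all $z$ in some convex neighbourhood of $0$ that includes $\Delta x(t)$. We fix such a set. A \emph{functional} is a map on $\Lambda:=\{(t,x_t):t\ge0,\ x\in\Omega\}$.
\end{Def}

\begin{Def}[Continuity]\label{def:cont}
A functional $F$ is \emph{continuous} if the following limits hold for all $x\in\Omega$ and $t_n\to t$.
\begin{itemize}
\item[(i)] $F(t,x_{t-})$ is the limit of $F(t_n,x_{t_n-})$ if $t_n\le t$, of $F(t_n,x_{t_n})$ if $t_n<t$, of $F(t_n,x^n_{t_n-})$ if $t_n\le t'_n$, and of $F(t_n,x^n_{t_n})$ if $t_n<t'_n$.
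\item[(ii)] $F(t,x_t)$ is the limit of the same four sequences under the respective conditions $t_n>t$, $t_n\ge t$, $t_n>t'_n$ and $t_n\ge t'_n$.
\end{itemize}
It is \emph{regulated} if it agrees with a continuous functional $\widetilde F$ at all points $(t,x_{t-})$.
\end{Def}

\begin{Def}[Self-financing]
Regulated holdings $\phi$ in the assets and $\psi$ in cash have value $U=\widetilde\phi\cdot x+\widetilde\psi$. They are \emph{self-financing} if
\[
U(t,x_t)=\phi(t,x_{t-})\cdot x(t)+\psi(t,x_{t-}),\qquad U(t',x_t)=U(t,x_t)\quad\text{for }t'\ge t.
\]
Let $\mathcal U$ be the set of positive self-financing values with initial value $1$. An \emph{allocation} is a regulated $\R_+^d$-valued functional $\theta$ with $\sum_i\theta_i\le1$. It is \emph{self-financing} if $\widetilde\phi_ix_i=\widetilde\theta_iU$ for all $i$, for some $U\in\mathcal U$ with holdings $\phi$. This $U$ is unique \cite[Cor.~4.8]{HC}. It is the \emph{wealth} $W(\theta)$.
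\end{Def}

On a step path, the definition says that $U$ moves only at jumps, by $\phi(t,x_{t-})\cdot\Delta x(t)$. On such a path $W(\theta)$ therefore equals
\[
\Pi_\theta(T,x_T):=\prod_{0<t\le T}\Big(1+\theta(t,x_{t-})\cdot\frac{\Delta x(t)}{x(t-)}\Big).
\]

\begin{Prop}[Product criterion]\label{prop:product}
An allocation $\theta$ is self-financing if and only if $\lim_n\Pi_\theta(T,x^n_T)$ exists and defines a positive continuous functional. The limit is then $W(\theta)$.
\end{Prop}

\begin{proof}
This is \cite[Thm.~4.11]{HC}. The product there has one more factor, at time $0$, which tends to $1$.
\end{proof}

\section{Portfolio allocation on a convex hull}

Fix allocations $\theta^{(0)},\dots,\theta^{(m)}$ with $m\ge1$, and put $\theta(b):=\sum_{k=0}^m b_k\theta^{(k)}$. Our only standing assumption is the one that gives the benchmark a meaning:
\begin{equation}\label{eq:standing}
\theta(b)\text{ is self-financing for every }b\in\Delta_m.
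\end{equation}
We write
\[
W(b):=W(\theta(b)),\qquad W^*:=\sup_{b\in\Delta_m}W(b),\qquad f(b):=\ln\frac{W(b)}{W(0)},\qquad Y_k:=f(\e_k).
\]
The argument $(T,x_T)$ is dropped or shortened to a subscript. Along a fixed path, $Y(t):=Y(t,x_t)\in\R^m$ is c\`adl\`ag by Definition~\ref{def:cont}.

\subsection{Wealth of a convex combination}

We first show that \eqref{eq:standing} supplies all the quadratic variation we need. The separation of large and small increments follows F\"ollmer \cite{HF}.

\begin{Lem}[It\^o formula on the hull]\label{lem:ito}
Let $x\in\Omega$, $T>0$, and $y^n_i:=Y(t_i,x^n_{t_i})-Y(t_{i-1},x^n_{t_{i-1}})$ for $0<t_i\le T$. The jumps of $Y$ on $(0,T]$ are square summable, and there is a matrix $C\succeq0$ such that
\begin{equation}\label{eq:limit}
\sum_iF(y^n_i)\longrightarrow\tr(AC)+\sum_{0<t\le T}F(\Delta Y(t))
\end{equation}
for every continuous $F$ with $F(y)=y'Ay+o(|y|^2)$ at $0$. Moreover,
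\begin{equation}\label{eq:ito}
f(b)=b\cdot Y(T)+\frac12\tr\big((\diag b-bb')C\big)+\sum_{0<t\le T}\big(\ln\ell_b(\Delta Y(t))-b\cdot\Delta Y(t)\big).
\end{equation}
\end{Lem}

\begin{proof}
We claim that $\max_{t_i\le T}|Y(t_i,x^n_{t_i})-Y(t_{i+1})|\to0$. Otherwise, along a subsequence, the difference stays away from zero at grid points $t_i\to t$, with either $t_i\ge t'_n$ throughout or $t_i<t'_n$ throughout. In the first case $t_{i+1}\ge t$ and both terms tend to $Y(t)$. In the second case $t_{i+1}<t$ and both tend to $Y(t-)$. This proves the claim.

Thus $y_i^n$ is uniformly close to the increment $Y(t_{i+1})-Y(t_i)$ of a c\`adl\`ag path. Suppose $\eta>0$ is not the norm of a jump. For large $n$, the $y^n_i$ of norm greater than $\eta$ then correspond one-to-one to the jumps on $(0,T]$ of norm greater than $\eta$, and converge to them. In particular the $y_i^n$ are bounded.

Each factor of $\Pi_{\theta(b)}$ is the $b$-average of the corresponding factors of the $\Pi_{\theta^{(k)}}$. With $F_b(y):=\ln\ell_b(y)-b\cdot y$, Proposition~\ref{prop:product} therefore gives
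\[
\sum_iF_b(y^n_i)\longrightarrow f(b)-b\cdot Y(T).
\]
For interior $b$, the function $F_b$ is positive away from $0$ by Jensen's inequality, and its Hessian at $0$ is $\diag b-bb'\succ0$. On bounded sets it dominates a positive multiple of $|y|^2$. Hence $\sup_n\sum_i|y^n_i|^2<\infty$, and the jumps are square summable.

Along a subsequence, $\sum_iy^n_i(y^n_i)'$ converges. The limit dominates each finite sum of the matrices $\Delta Y\Delta Y'$, so it equals $C+\sum\Delta Y\Delta Y'$ with $C\succeq0$. For the remainder $F(y)-y'Ay$, the terms with $|y^n_i|>\eta$ converge, and the other terms have a sum that vanishes as $\eta\downarrow0$, uniformly in $n$. This proves \eqref{eq:limit} along the subsequence. Taking $F=F_b$ gives \eqref{eq:ito}. Since \eqref{eq:ito} determines $C$, the whole sequence converges.
\end{proof}

\begin{Def}[Realised variance and sensitivity]
Put
\[
Q_T:=\tr C+\sum_{0<t\le T}|\Delta Y(t)|^2,\qquad H_T(b):=C+\sum_{0<t\le T}g_b(\Delta Y(t))\,g_b(\Delta Y(t))'.
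\]
\end{Def}

By \eqref{eq:limit}, $Q_T$ is the limit of the sums of squared log returns. The matrix $H_T$ plays the part of the sensitivity matrix of \cite{TC}.

\begin{Cor}[Expansion]\label{cor:exp}
The function $f$ is twice continuously differentiable and concave on $\Delta_m$, with Hessian $-H(b)$. For $b,b+h\in\Delta_m$,
\begin{equation}\label{eq:exp}
f(b+h)-f(b)=\nabla f(b)\cdot h-\frac12h'Ch-\sum_{0<t\le T}\omega\big(g_b(\Delta Y(t))\cdot h\big).
\end{equation}
If $b^*$ is a maximiser, the multipliers $\gamma_k:=\nabla f(b^*)\cdot(b^*-\e_k)$, $0\le k\le m$, satisfy
\begin{equation}\label{eq:kkt}
\gamma_k\ge0,\qquad\gamma_kb^*_k=0,\qquad\nabla f(b^*)\cdot(b-b^*)=-\sum_{k=0}^m\gamma_kb_k.
\end{equation}
\end{Cor}

\begin{proof}
The jumps are bounded. The terms of the series in \eqref{eq:ito} and their first two derivatives in $b$ are $O(|\Delta Y|^2)$, uniformly near $\Delta_m$. Differentiate term by term and use \eqref{eq:g} to get \eqref{eq:exp}. In \eqref{eq:kkt}, the first relation expresses optimality, the third is linearity, and the second follows by taking $b=b^*$.
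\end{proof}

\begin{Prop}[Mixtures]\label{prop:mix}
For every Borel probability $\nu$ on $\Delta_m$, the allocation
\[
\theta_\nu:=\frac{\int\theta(b)W(b)\,\nu(db)}{\int W(b)\,\nu(db)}
\]
is self-financing, with wealth $W_\nu:=\int W(b)\,\nu(db)$.
\end{Prop}

\begin{proof}
The barycentre $\bar b$ equals $(b+m\tilde b)/(m+1)$, where $\tilde b_k:=(1-b_k)/m$. Concavity gives
\[
W(b)\le W(\bar b)^{m+1}\big/\min_kW(\e_k)^m.
\]
The right side is bounded along each sequence in Definition~\ref{def:cont}. By dominated convergence, $W_\nu$ and $\int b_kW(b)\,\nu(db)$ are continuous. Thus $\theta_\nu$ is regulated, and is an allocation. On a step path, $W_\nu$ is multiplied at each jump by $1+\theta_\nu(t,x_{t-})\cdot\Delta x(t)/x(t-)$. Hence $\Pi_{\theta_\nu}(T,x^n_T)=W_\nu(T,x^n_T)\to W_\nu(T,x_T)$, and Proposition~\ref{prop:product} applies.
\end{proof}

We call $W_\nu$ the \emph{mixture} with \emph{prior} $\nu$. The uniform prior gives Cover's portfolio $\widehat W$, as in \cite[Thm.~5.20]{HC}.

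\subsection{Examples}

\begin{Eg}[Quadratic variation with arbitrary jumps]\label{eg:qv}
If $\Omega=QV$, then \eqref{eq:standing} holds for any self-financing $\theta^{(0)},\dots,\theta^{(m)}$.
\end{Eg}

\begin{proof}
By \cite[Cor.~5.16]{HC}, convex combinations of self-financing allocations are self-financing on each generic set
\begin{equation}\label{eq:olddomain}
\{x\in QV:-\delta_-<\Delta x(t)/x(t-)<\delta_+\text{ for all }t>0\},\qquad 0<\delta_-<1,\quad\delta_+>0.
\end{equation}
For $x\in QV$, the stopped path $x_{T+1}$ lies in one of these sets. The criterion of Proposition~\ref{prop:product} at $(T,x_T)$ involves only this path and its step approximations.
\end{proof}

\begin{Eg}[Prices without quadratic variation]
Let $\Omega=\{x\in D:x/x_1\in QV\}$, and let the inputs be the $d$ single stocks. For fully invested constant weights, the product $\Pi$ along $x$ equals the product along $x/x_1$ times the wealth of the first stock. So \eqref{eq:standing} holds, although $x_1$ is an arbitrary positive c\`adl\`ag path with positive left limits.
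\end{Eg}

\begin{Rem}[Relation to $\Sigma$]\label{rem:sigma}
On the domain \eqref{eq:olddomain} with $\theta^{(0)}=0$, the matrix $\Sigma_T$ of \cite{HC} is the limit of $\sum_ig_0(y^n_i)g_0(y^n_i)'$; see the proof of \cite[Lem.~5.9]{HC}. Hence $\Sigma_T=H_T(0)$ and
\[
(1+\delta_+)^{-2}\Sigma_T\preceq H_T(b)\preceq(1-\delta_-)^{-2}\Sigma_T.
\]
There $Q_T$ is comparable to $\tr\Sigma_T$, with equality on continuous paths.
\end{Rem}

\section{Allocation algorithms}

We begin with the uniform prior. We then prepare better priors in Section~\ref{sec:priors} and adverse scenarios in Section~\ref{sec:adverse}, and show in Section~\ref{sec:main} that the two match.

\subsection{The uniform prior}

\begin{Thm}[The ratio on every path]\label{thm:ratio}
Let $(T,x_T)\in\Lambda$ with $T>0$. Let $b^*$ be any maximiser, put $H:=H_T(b^*)$, and define
\[
\eps:=\sup\big\{|g_{b^*}(\Delta Y(t))\cdot h|:\ 0<t\le T,\ \|h\|_H\le1\big\}\in[0,1].
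\]
Then
\begin{equation}\label{eq:ratio}
\frac{\widehat W_T}{W^*_T}=\kappa^m\,m!\int_{\Delta_m}\exp\Big(-\sum_{k=0}^m\gamma_kb_k-\frac12\|b-b^*\|_H^2\Big)db
\end{equation}
for some $\kappa>0$ with $|\ln\kappa|\le\ln(1+\eps\sqrt{m+2})$. In particular, $\kappa=1$ if $Y$ has no jumps.
\end{Thm}

\begin{proof}
We compare $W(b)/W^*$ with the integrand of \eqref{eq:ratio} on each ray $b=b^*+\rho h$, $\rho\ge0$. If $\eps=0$ or $\|h\|_H=0$, the two agree by \eqref{eq:exp}. Otherwise scale $h$ so that $\|h\|_H=1$, and put $\varphi_\pm(\rho):=\omega(\pm\eps\rho)/\eps^2$. By \eqref{eq:omega}, $\omega(\xi)/\xi^2$ is decreasing and equals $1/2$ at $0$. Hence, while the ray stays in $\Delta_m$,
\begin{equation}\label{eq:sandwich}
\varphi_+(\rho)\le\frac{\rho^2}2h'Ch+\sum_{0<t\le T}\omega\big(\rho\,g_{b^*}(\Delta Y(t))\cdot h\big)\le\varphi_-(\rho).
\end{equation}

The function $k(\rho):=e^{\rho\nabla f(b^*)\cdot h}\I_{\Delta_m}(b^*+\rho h)$ is non-increasing by \eqref{eq:kkt}. Also, $\rho^2/2-\varphi_+$ is non-decreasing and $\rho^2/2-\varphi_-$ is non-increasing. Apply Chebyshev's inequality for monotone functions, with the probability proportional to $\rho^{m-1}e^{-\rho^2/2}d\rho$. It shows that the ratio of the two radial integrals, each taken with the polar weight $\rho^{m-1}$, lies between $\kappa_-$ and $\kappa_+$, where
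\[
\kappa_\pm:=\frac{\int_0^\infty\rho^{m-1}e^{-\varphi_\pm(\rho)}d\rho}{\int_0^\infty\rho^{m-1}e^{-\rho^2/2}d\rho}.
\]
These bounds do not depend on the ray, so $\kappa_-\le\kappa^m\le\kappa_+$.

Let $\rho_\pm(z)$ solve $\varphi_\pm(\rho)=z^2/2$. Integration over level sets gives $\kappa_\pm=\EE[(\rho_\pm(z)/z)^m]$, where $z$ has the chi distribution with $m+2$ degrees of freedom. For $c\ge0$ we have $\omega(c+c^2/2)\ge c^2/2\ge\omega(-c/(1+c))$. Therefore
\[
\rho_+(z)\le z(1+\eps z/2),\qquad\rho_-(z)\ge z/(1+\eps z).
\]
Jensen's inequality and $\EE z\le\sqrt{m+2}$ give $\kappa_-\ge(1+\eps\sqrt{m+2})^{-m}$. Minkowski's inequality and $\EE z^{2m}=(m+2)(m+4)\cdots(3m)\le(2m+1)^m$ give $\kappa_+\le(1+\frac\eps2\sqrt{2m+1})^m$. This is enough.
\end{proof}

\begin{Rem}[Sharpness]
The order $\eps$ cannot be improved. Take cash and one stock, with $n$ relative jumps of size $a$ and a smooth logarithmic drift of total size $-na$. Then $f(b)=-n\omega(ab)$ and $\eps=n^{-1/2}$. As $a\to\infty$, $\kappa$ tends to $\kappa_+$, and $\kappa_+-1$ has order $\eps$.
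\end{Rem}

\begin{Cor}[Asymptotics of the uniform prior]\label{cor:uniform}
Let $b^*(t)$ be maximisers along a path, and put $H_t:=H_t(b^*(t))$.
\begin{itemize}
\item[(i)] If $\zeta_t:=\sqrt{\lambda_{\min}(H_t)}\,\min_{0\le k\le m}b^*_k(t)\to\infty$, then
\[
\frac{W^*_t}{\widehat W_t}=\frac{\sqrt{\det H_t}}{m!\,(2\pi)^{m/2}}\big(1+O(1/\zeta_t)\big).
\]
\item[(ii)] If the eigenvalues of $H_t/t$ stay between two positive constants, then, wherever the maximisers lie,
\[
\ln\frac{W^*_t}{\widehat W_t}=\frac m2\ln t+\sum_{k=0}^m\ln\Big(1+\frac{\gamma_k(t)}{\sqrt t}\Big)+O(1).
\]
\end{itemize}
\end{Cor}

\begin{proof}
(i) The multipliers vanish, and $|h_k|/b^*_k\le\sqrt m\,\|h\|_{H_t}/\zeta_t$ for $0\le k\le m$. By \eqref{eq:g}, $\eps\le\sqrt m/\zeta_t$. Moreover $\Delta_m$ contains the ellipsoid $\|b-b^*\|_{H_t}\le\zeta_t/\sqrt m$, which carries all but $O(\zeta_t^{-2})$ of the Gaussian mass.

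(ii) Choose $j$ with $b^*_j\ge1/(m+1)$, so that $\gamma_j=0$, and use $(b_k)_{k\ne j}$ as coordinates in \eqref{eq:ratio}. Integrating over the whole orthant gives an upper bound of order $\prod_{k\ne j}(\sqrt t+\gamma_k)^{-1}$. For $t\ge1$, the box $0\le b_k-b^*_k\le[m(m+1)(\sqrt t+\gamma_k)]^{-1}$ lies in $\Delta_m$. Since $\gamma_kb_k^*=0$, it gives a lower bound of the same order.
\end{proof}

By Remark~\ref{rem:sigma}, the assumptions behind \eqref{eq:old} imply the one in (i). The unknown factor in \eqref{eq:old} therefore satisfies $(1-\delta_t)^{2m}\sim\det\Sigma_t/\det H_t$.

\begin{Eg}[Failure of the uniform prior]\label{eg:fail}
Take cash and $m$ stocks with prices $x_k(t)=e^{-A(t)}$, where $A$ is smooth and increasing and $A(0)=0$. Then $Q=0$ and $W^*=1$, but $\widehat W_t\le m!\,A(t)^{-m}$. So the error of Cover's portfolio can grow arbitrarily fast, even on \eqref{eq:olddomain}.
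\end{Eg}

\subsection{Priors adapted to the boundary}\label{sec:priors}

\begin{Def}[Optimal ratio]
For $v>0$ and an open neighbourhood $K$ of $0$ in $\R^m$, put
\[
\RR(v,K):=\inf_{U\in\mathcal U}\ \sup\Big\{\frac{W^*_T}{U_T}:\ (T,x_T)\in\Lambda,\ Q_T\le v,\ \Delta Y(t)\in K\text{ for }0<t\le T\Big\}.
\]
\end{Def}

The infimum allows leverage and short sales. To bound it from above, we look for a finite measure $\mu$ with $W^*\le\int W\,d\mu$ on the paths concerned. By Proposition~\ref{prop:mix}, $\RR$ is then at most the total mass of $\mu$.

A weight of size $e^{-u}$ becomes visible after a jump of size about $u$, which uses $u^2$ of the variance. This suggests $\ln u$ as a coordinate. Fix $r,v>0$, and set
\[
S:=\ln(1+2r),\qquad\bar S:=S+e^{-S},\qquad w:=\frac1{3m\sqrt v},
\]
\[
s(u):=\begin{cases}\ln(1+u),&0\le u\le2r,\\ S+e^{-S}(1-e^{2r-u}),&2r<u\le\infty.\end{cases}
\]
For $0\le j\le m$, let $\Delta^j$ be the set of weights whose largest component is $b_j$. On it we use
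\[
u_k:=\ln(b_j/b_k),\qquad s_k:=s(u_k),\qquad k\ne j,
\]
and put $u_j:=0$. The chart $(s_k)_{k\ne j}$ identifies $\Delta^j$ with $[0,\bar S]^m$. A measure written in these coordinates is placed on each $\Delta^j$ and summed over $j$. For example, Lebesgue measure $ds$ has total mass $(m+1)\bar S^m$.

\begin{Lem}[Flatness]\label{lem:flat}
Suppose $Q_T\le v$ and $|\Delta Y|\le r$ on $(0,T]$. Let a maximiser $b^*$ and a weight $b$ lie in $\Delta^j$. If $|s_k-s^*_k|\le w$ for all $k\ne j$, and $b_k=0$ whenever $b^*_k=0$, then $W(b)\ge W^*/e$.
\end{Lem}

\begin{proof}
We have $\partial_{u_k}\ln\ell_b(y)=-q_k$. Put $z:=\sqrt2|y|$, so that $|y_k-y_l|\le z$ for $0\le k,l\le m$. Since $b_k\le e^{-u_k}$,
\begin{equation}\label{eq:q}
|q_k|\le\min\{1,\,e^{-u_k}(e^z-1)\}\le\frac{z}{\ln(1+e^{u_k})}\le\frac{3|y|}{1+u_k}.
\end{equation}
The second inequality is convexity in $z$, and the third uses $\ln(1+e^u)\ge(1+u)/2$. Let $|y|\le r$. Then $e^{-2r}(e^z-1)\le1$, so the last two inequalities, taken at $u=2r$, give $e^{-2r}(e^z-1)\le3|y|e^{-S}$. Hence $|q_k|\le3|y|s'(u_k)$ for every $u_k$, and
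\[
|\ln\ell_b(y)-\ln\ell_{b^*}(y)|\le3mw|y|=|y|/\sqrt v.
\]
Letting $y\to0$ gives $|b-b^*|\le1/\sqrt v$. Now expand at $b^*$ by \eqref{eq:exp}. The linear term vanishes by \eqref{eq:kkt}. Every jump has norm at most $\sqrt v$, and $\omega(e^\delta-1)\le\delta^2$ for $|\delta|\le1$. Thus $f(b^*)-f(b)\le Q_T/v\le1$.
\end{proof}

\begin{Cor}[A bound for every $v$]\label{cor:box}
Let $K$ be the open ball of radius $a\in(0,\infty]$ about $0$, and put $r:=a\wedge\sqrt v$. Then
\[
\RR(v,K)\le e(m+1)\big(1+3m\sqrt v\,\bar S\big)^m.
\]
\end{Cor}

\begin{proof}
Let $\sigma$ be the product over $k\ne j$ of the measures $w^{-1}ds_k+\delta_{\bar S}$. Its total mass is $(m+1)(1+\bar S/w)^m$. The \emph{box} of $b^*$ has sides $[s^*_k,s^*_k+w]$ when $s^*_k+w\le\bar S$, and $\{\bar S\}$ otherwise. It has $\sigma$-mass at least $1$, and Lemma~\ref{lem:flat} applies on it. So $W^*\le e\int_{\rm box}W\,d\sigma$.
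\end{proof}

The sharp constant comes from weights whose components lie on very different scales. Let $G(L)$ be the set of weights whose coordinates $s_k$ lie in $[0,S]$ and for which the $m+2$ numbers $0$, $S$, $(s_k)_{k\ne j}$ are at mutual distance at least $L$. For $1\le L\le S$, its complement has $ds$-measure $O(LS^{m-1})$. On $G(L)$,
\begin{equation}\label{eq:sep}
u_k\ge e^L-1\quad(k\ne j),\qquad u_l\le e^{-L}u_k\quad\text{whenever }u_l<u_k.
\end{equation}
For $b\in G(L)\cap\Delta^j$ and $k\ne j$, define
\[
c_k:=\min\{|y|^2:\ y_k-y_l\ge1\text{ for all }0\le l\le m\text{ with }u_l<u_k\}.
\]
Let $y^{(k)}$ be the minimiser. Put $\Gamma:=\diag(\sqrt{c_k}\,u_k)_{k\ne j}$ and $q(y):=(q_k)_{k\ne j}$.

\begin{Lem}[The cost of a jump]\label{lem:cost}
We have $1/2\le c_k\le m$ and $\prod_{k\ne j}c_k=1$. As $L\to\infty$, the following hold uniformly on $G(L)$.
\begin{itemize}
\item[(i)] $|\Gamma q(y)|^2\le(1+o(1))|y|^2$ for all $y\in\R^m$.
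\item[(ii)] For fixed $\alpha>0$ and all $\lambda\in[1+\alpha,3]$, $\ \Gamma q(\lambda u_ky^{(k)})/\Gamma_{kk}$ tends to the unit vector with index $k$.
\end{itemize}
\end{Lem}

\begin{proof}
Rank the indices by increasing $u$, giving $j$ rank $0$. Let $k$ have rank $i\ge1$, and let the index $0$ have rank $i_0$. Recall that $y_0=0$.

If $i<i_0$, averaging the constraints and applying the Cauchy--Schwarz inequality gives $c_k\ge i/(i+1)$. Equality holds for $y_k=i/(i+1)$ and $y_l=-1/(i+1)$ at the earlier indices. If $i=i_0$, the constraints read $y_l\le-1$, so $c_k=i_0$. If $i>i_0$, they include $y_k\ge1$, and $y=\e_k$ gives $c_k=1$. The product telescopes to $1$.

(i) Fix $\alpha\in(0,1)$. Call $k\ne j$ active if $y_k-y_l\ge(1-\alpha)u_k$ for all earlier $l$. For such $k$ we have $c_ku_k^2\le|y|^2/(1-\alpha)^2$. Since
\[
\sum_{k\ne j}q_k^2\le\sum_{k\ne j}(p_k^2+b_k^2)\le1+o(1),
\]
the active indices contribute at most $(1+o(1))|y|^2/(1-\alpha)^2$. If $k$ is not active, then some earlier $l$ satisfies
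\[
p_k\le p_k/p_l=e^{y_k-y_l-u_k+u_l}\le e^{-\alpha u_k/2}
\]
for large $L$, by \eqref{eq:sep}. So $|q_k|\le e^{-\alpha u_k/2}$. Using the first bound in \eqref{eq:q} when $|y|\le1$, we get $|q_k|\le4e^{-\alpha u_k/2}|y|$ for every size of $y$. These indices contribute $o(1)|y|^2$. Let $\alpha\downarrow0$.

(ii) For earlier $l$ we have $p_l/p_k\le e^{-\alpha u_k}$. For later $l$, the bound $|y|\le3\sqrt m\,u_k$ and \eqref{eq:sep} give $p_l/p_k\le e^{\sqrt2|y|+u_k-u_l}\le e^{-u_l/2}$. Thus $p_k\to1$ and $q_k\to1$. For $l\ne k$ we have $u_l|q_l|/u_k\to0$, because $u_l/u_k\le e^{-L}$ if $l$ is earlier, and $|q_l|\le e^{-u_l/2}$ if $l$ is later.
\end{proof}

We shall pass between weights and coordinates by the matrix $B:=-\partial b/\partial u$, which is invertible at interior points. For $z=(z_k)_{k\ne j}$, put $z_j:=0$ and $\bar z:=\sum_{k=0}^m b_kz_k$. Differentiation and \eqref{eq:g} give
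\begin{equation}\label{eq:B}
(Bz)_k=b_k(z_k-\bar z)\quad(0\le k\le m),\qquad B'g_b(y)=q(y).
\end{equation}

\subsection{Adverse scenarios}\label{sec:adverse}

A lower bound needs inputs that differ from one another, and enough paths.

\begin{Def}[Rich market]
The market is \emph{$K$-rich} if $d=m$, $\theta^{(k)}=\e_k$ for $0\le k\le m$, and $\Omega$ contains every step path that starts at $(1,\dots,1)'$ and has finitely many logarithmic jumps, all in $K$.
\end{Def}

With these inputs, $QV$ is $K$-rich for every $K$. The domain \eqref{eq:olddomain} is $K$-rich for $K=(\ln(1-\delta_-),\ln(1+\delta_+))^m$. Below, probability serves only to show that adverse paths exist.

\begin{Def}[Scheme]
Let $\tau_1,\dots,\tau_N$ be independent standard exponential variables under $\PP$. A \emph{scheme} is a sequence of \emph{jumps} $y_i=y_i(\tau_1,\dots,\tau_{i-1})\in K$, given by bounded Borel functions that are continuous almost everywhere. Its \emph{cost} is $V:=\sum_i|y_i|^2$. Put
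\[
Z(b):=\prod_{i=1}^N\ell_b(y_i)e^{-\tau_i(\ell_b(y_i)-1)},\qquad Z^*:=\max_{\Delta_m}Z,\qquad X:=\frac{Z^*}{\int_{\Delta_m}Z(b)\,db}.
\]
\end{Def}

Zero jumps let a scheme stop early. Under the probability $\PP_b:=Z(b)\cdot\PP$, the variables $E_i:=\ell_b(y_i)\tau_i$ are independent and standard exponential. The function $\ln Z$ satisfies \eqref{eq:exp} with $C=0$ and jumps $y_i$, and we write $H(b)$ for its negative Hessian. The proof of Theorem~\ref{thm:ratio} used only \eqref{eq:exp} and optimality, so that theorem applies to $Z$.

\begin{Lem}[Duality]\label{lem:dual}
Let the market be $K$-rich, let $U\in\mathcal U$, and let $\Phi:\R_+\to(0,\infty]$ be non-decreasing. Suppose that $W^*\le\Phi(Q)U$ on all step paths with logarithmic jumps in $K$. Then every scheme satisfies
\[
\int_{\Delta_m}\EE_b\Big[\frac{X}{\Phi(V+1)}\Big]db=\EE\Big[\frac{Z^*}{\Phi(V+1)}\Big]\le1.
\]
In particular, $\RR(v,K)\ge\int_{\Delta_m}\EE_b[X]\,db$ for every scheme with $V+1\le v$.
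\end{Lem}

\begin{proof}
The equality is Fubini's theorem. For small $\eta>0$, the variables $n_i:=\lceil\tau_i/|\ln(1-\eta)|\rceil$ are the gaps between successes in independent trials with success probability $\eta$. Place $\lfloor\eta^{-2}\rfloor$ trials at equally spaced times in $(0,1]$. During the $i$th gap, put $y:=y_i(\eta n_1,\dots,\eta n_{i-1})$. Multiply the prices by $e^y$ at a success and by $(1-\eta e^y)/(1-\eta)$ at a failure. Freeze them after the $N$th success or the last trial.

For small $\eta$ these paths have logarithmic jumps in $K$. They form a martingale with finitely many trajectories, and $U$ is a martingale transform of it. Hence $\EE[W^*_1/\Phi(Q_1)]\le\EE U_1=1$.

As $\eta\downarrow0$ we have $\eta n_i\to\tau_i$, so almost surely all $N$ successes eventually take place. The failures in gap $i$ multiply $W(b)$ by
\[
\Big(\frac{1-\eta\ell_b(y)}{1-\eta}\Big)^{n_i-1}\longrightarrow e^{-\tau_i(\ell_b(y_i)-1)},
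\]
and add $O(n_i\eta^2)$ to $Q_1$. So $W_1(b)\to Z(b)$ for all $b$, and $Q_1\to V$. Fatou's lemma gives the inequality. For the last claim, take $\Phi$ constant on $[0,v]$ and infinite beyond.
\end{proof}

\begin{Lem}[Concentration]\label{lem:conc}
Consider a sequence of schemes, interior weights $b$ and deterministic matrices $A\succ0$. Suppose that
\[
\epsilon:=\sup_{\|h\|_A\le1}\max_{0\le k\le m}\frac{|h_k|}{b_k}\to0,\qquad A^{-1/2}H(b)A^{-1/2}\to I\quad\text{in $\PP_b$-probability}.
\]
Then $(2\pi)^{m/2}X/\sqrt{\det A}\ge1-o_P(1)$ under $\PP_b$.
\end{Lem}

\begin{proof}
The vector $A^{-1/2}\nabla\ln Z(b)=\sum_iA^{-1/2}g_b(y_i)(1-E_i)$ is the terminal value of a martingale. Stop it just before the predictable sum $\sum_i|A^{-1/2}g_b(y_i)|^2$ exceeds $2m$. The stopped martingale has second moment at most $2m$. The full sum is $\tr(A^{-1}H(b))\to m$, so stopping has vanishing probability. Therefore $\zeta:=|H(b)^{-1/2}\nabla\ln Z(b)|=O_P(1)$.

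Let $b^*$ maximise $Z$, and put $\rho:=\|b^*-b\|_{H(b)}$. On the event $H(b)\succeq A/4$, \eqref{eq:g} gives $|g_b(y)\cdot(b^*-b)|\le2\epsilon\rho$ for all $y$. By \eqref{eq:exp} and \eqref{eq:omega},
\[
0\le\ln\frac{Z^*}{Z(b)}\le\zeta\rho-\frac{\rho^2}{2(1+2\epsilon\rho)}.
\]
Since $\epsilon\zeta=o_P(1)$, we get $\rho=O_P(1)$. Thus $\ell_{b^*}(y)/\ell_b(y)=1+o_P(1)$ uniformly in $y$. It follows that $A^{-1/2}H(b^*)A^{-1/2}\to I$ in probability, and that the number $\eps$ of Theorem~\ref{thm:ratio} is $o_P(1)$. Finally, the integral in \eqref{eq:ratio} is at most $(2\pi)^{m/2}/\sqrt{\det H(b^*)}$.
\end{proof}

Since the sequence is arbitrary, the conclusion is uniform over any family on which the hypotheses are uniform.

\subsection{The optimal tracking error}\label{sec:main}

Let $K$ be bounded. A \emph{design} is a finite family of $y_i\in K$ and $\lambda_i\ge0$ with $\sum_i\lambda_i|y_i|^2\le1$. Define
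\begin{equation}\label{eq:J}
\DD_K(b):=\sup_{\text{designs}}\det\sum_i\lambda_i\,g_b(y_i)g_b(y_i)',\qquad J_K:=\int_{\Delta_m}\sqrt{\DD_K(b)}\,db.
\end{equation}

\begin{Thm}[The optimal ratio]\label{thm:main}
The upper bounds below hold under \eqref{eq:standing}. They are achieved by mixtures whose priors depend neither on the domain nor on the input strategies.
\begin{itemize}
\item[(i)] \emph{Bounded jumps.} Let $K$ be bounded and fixed. As $v\to\infty$,
\[
\RR(v,K)\le(1+o(1))\,J_K\Big(\frac v{2\pi}\Big)^{m/2},
\]
with equality in a $K$-rich market. For each $\eta>0$, one prior independent of $v$ achieves the bound with $J_K+\eta$ in place of $J_K$.
\item[(ii)] \emph{Large jumps.} Let $K$ be the open ball of radius $a\in(0,\infty]$ about $0$. As $r:=a\wedge\sqrt v\to\infty$,
\[
\RR(v,K)\le(1+o(1))\,(m+1)\Big(\frac v{2\pi m}\Big)^{m/2}(\ln r)^m,
\]
with equality in a $K$-rich market.
\item[(iii)] \emph{Unknown variance.} Let $\Psi:\R_+\to(0,\infty)$ be non-decreasing. If
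\begin{equation}\label{eq:test}
\int_1^\infty\frac{z^{m-1}}{\Psi(z)}\,dz<\infty,
\end{equation}
then there are a mixture $U$ and a constant $c=c(m,\Psi)$ such that
\begin{equation}\label{eq:any}
W^*\le c\,(1+Q)^{m/2}\,\Psi(\ln(1+Q))\,U\quad\text{on }\Lambda.
\end{equation}
Conversely, if the market is $\R^m$-rich and \eqref{eq:any} holds for some $U\in\mathcal U$ and some $c$, then \eqref{eq:test} holds.
\end{itemize}
\end{Thm}

\begin{proof}[Proof of (i)]
For $y\in K$ we have $|g_b(y)|=O(|y|)$ uniformly in $b$. So $b\mapsto\ln\ell_b(y)$ is uniformly Lipschitz, and $H(b)=O(v)$ when $Q\le v$. Replacing $b$ by $b+h$ changes $H(b)$, and the matrix of any design, by a factor $e^{O(|h|)}$ in the Loewner order. Designs with small jumps show that $\DD_K\ge m^{-m}$, so $\ln\DD_K$ is Lipschitz. They also approximate the continuous part $C$. Hence $H(b)/v$ is a limit of design matrices, and $\det(H(b)/v)\le\DD_K(b)$.

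\emph{Upper bound.} Let $\beta$ be the sum of the finite measure $(\min_{0\le k\le m}b_k)^{-1/2}db$ and the uniform probabilities on all proper faces, vertices included. Put
\[
\mu:=\sqrt{\DD_K(b)}\,db+\eta\,\beta/\beta(\Delta_m).
\]
Its mass is $J_K+\eta$. It suffices to show that $\int W\,d\mu\ge(1-o(1))(2\pi/v)^{m/2}W^*$, uniformly over the paths concerned.

Let $F$ be the face that contains $b^*$ in its relative interior. By \eqref{eq:kkt} and $H=O(v)$, the ratio $W/W^*$ is bounded below by a positive constant on $b^*+v^{-1/2}(F-b^*)$. If $F$ is proper, this set has $\beta$-mass at least $v^{-(m-1)/2}$. If $F=\Delta_m$ and $\min_kb^*_k\le v^{-1/4}$, its $\beta$-mass is at least a positive multiple of $v^{1/8-m/2}$. Both cases give more than is needed.

Otherwise the points $b=b^*+\zeta/\sqrt v$ with $|\zeta|\le v^{1/6}$ lie in $\Delta_m$ for large $v$. Put $M:=H(b^*)/v+v^{-1/6}I$. At these points $H(b)/v\preceq M$, so Taylor's formula gives $W(b)\ge W^*e^{-\zeta'M\zeta/2}$. The centred Gaussian law with covariance $M^{-1}$ gives mass at least $1-mv^{-1/6}$ to this ball. Also $\det M\le(1+o(1))\DD_K(b)$ throughout the ball. Integration gives the required bound.

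\emph{Lower bound.} Fix $\alpha\in(0,1)$. Divide $\Delta_m$ into finitely many small polyhedra. Give each a design whose matrix $M(b)$ satisfies $\det M(b)\ge(1-\alpha)\DD_K(b)$ on that polyhedron. Choose $\delta>0$ with $\delta\e_k\in K$ for all $k$.

The scheme starts with $\lfloor\sqrt v\rfloor$ jumps $\delta\e_k$ for each $k\ge1$. Under $\PP_b$, the mean $\bar\tau_k$ of their waiting times tends to $1/(1+b_k(e^\delta-1))$. So $\hat b_k:=(1/\bar\tau_k-1)/(e^\delta-1)$ tends to $b_k$ in probability. The scheme then takes the design of the polyhedron containing $\hat b$, if there is one, and uses each of its jumps $y_i$ exactly $\lfloor(1-\alpha)v\lambda_i\rfloor$ times.

For large $v$ we have $V+1\le v$. If $b$ is interior to a polyhedron, Lemma~\ref{lem:conc} applies with $A=(1-\alpha)vM(b)$. Lemma~\ref{lem:dual} and Fatou's lemma give
\[
\liminf_{v\to\infty}\,(2\pi/v)^{m/2}\RR(v,K)\ge(1-\alpha)^{(m+1)/2}J_K.
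\]
Let $\alpha\downarrow0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Put $L:=\sqrt S$. Note that $S\sim\ln r$ and $e^S=O(\sqrt v)$. On $G(L)$ we have $u_k\le e^{S-L}$, so
\begin{equation}\label{eq:small}
\Gamma/\sqrt v=O(e^{-L}).
\end{equation}

\emph{Upper bound.} With $\sigma$ from Corollary~\ref{cor:box}, define
\[
\mu:=\Big(\frac v{2\pi m}\Big)^{m/2}ds+e\,\sigma|_{\Delta_m\setminus G(L+1)}.
\]
The second part has mass $O(v^{m/2}LS^{m-1})$. So the total mass of $\mu$ is asymptotic to the stated bound, and we must show that $\int W\,d\mu\ge(1-o(1))W^*$ uniformly.

If $b^*\notin G(L)$ and $w\le1/2$, the box of $b^*$ misses $G(L+1)$. The proof of Corollary~\ref{cor:box} then gives $\int W\,d\mu\ge W^*$.

Now let $b^*\in G(L)$, and evaluate $B$, $\Gamma$, $q$ and $\bar z$ at $b^*$. For $|\zeta|\le L$, put $z:=\Gamma\zeta/\sqrt v$, which is $o(1)$ by \eqref{eq:small}. Define $b$ by $u_k=u^*_k-\ln(1+z_k)$. Then $b-b^*=Bz/(1+\bar z)$. Since $\prod c_k=1$ and $u^*_k\to\infty$,
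\[
ds=\prod_{k\ne j}\frac{\sqrt{c_k}\,u^*_k}{\sqrt v\,(1+z_k)(1+u_k)}\,d\zeta=(1+o(1))\,v^{-m/2}d\zeta.
\]
By \eqref{eq:B}, $g_{b^*}(y)\cdot(b-b^*)=q(y)\cdot z/(1+\bar z)=o(1)$ uniformly in $y$. Thus \eqref{eq:exp} gives
\[
\ln\frac{W^*}{W(b)}\le\frac{1+o(1)}2\,\zeta'M\zeta,\qquad M:=\frac1v\,\Gamma B'H(b^*)B\Gamma.
\]
Lemma~\ref{lem:cost}(i) bounds the contribution of each jump to $\tr M$. Letting $y\to0$ in that lemma gives $|\Gamma B'y|^2\le(1+o(1))|y|^2$, which bounds the contribution of $C$. Hence $\tr M\le(1+o(1))Q/v\le1+o(1)$.

The mean of $\zeta'M\zeta$ over a sphere is $|\zeta|^2\tr M/m$. Jensen's inequality on each sphere now yields
\[
\int W\,ds\ge(1-o(1))\,W^*v^{-m/2}\int_{|\zeta|\le L}e^{-(1+o(1))|\zeta|^2/(2m)}d\zeta=(1-o(1))\,W^*\Big(\frac{2\pi m}v\Big)^{m/2}.
\]

\emph{Lower bound.} Fix $\alpha\in(0,1)$, and put $\rho:=e^{S-L/2}$ and $v':=v/(m(1+\alpha)^3)$. The scheme starts with $m+1$ \emph{probes}: the jump $-\rho(1,\dots,1)'$ for $k=0$, and the jumps $\rho\e_k$ for $k\ge1$. From their waiting times $\tau_{(k)}$, form $\beta_0:=1/\tau_{(0)}$ and $\beta_k:=e^{-\rho}/\tau_{(k)}$. Under $\PP_b$,
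\begin{equation}\label{eq:probe}
\beta_k=\frac{b_k+(1-b_k)e^{-\rho}}{E_{(k)}},\qquad0\le k\le m,
\end{equation}
with independent standard exponential $E_{(k)}$. Let $\hat b_k:=\beta_k/\sum_{l=0}^m\beta_l$.

If $\hat b\notin G(L)$, the scheme stops. Otherwise compute $j$, $\hat u_k$, $c_k$ and $y^{(k)}$ at $\hat b$. In the \emph{second phase}, for each $k\ne j$, use
\[
n_k:=\big\lfloor v'/(c_k\hat u_k^2)\big\rfloor\quad\text{jumps equal to}\quad(1+\alpha)\hat u_ky^{(k)}.
\]
These rules are continuous almost everywhere, because $\hat b$ has a density. All jumps are $o(r)$, so they lie in $K$. The cost is at most $2m\rho^2+v/(1+\alpha)$, so $V+1\le v$ for large $r$.

The following estimates are uniform in $b\in G(L+1)$. For large $r$ we have $b_k\ge e^{-\rho}$ for all $k$, so \eqref{eq:probe} gives $\ln\beta_k=\ln b_k+O_P(1)$. With probability tending to $1$, the weight $\hat b$ lies in $G(L)$ and has the same ranking as $b$. Moreover $\hat u_k/u_k\to1$ in probability.

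Evaluate $B$, $\Gamma$ and $q$ at $b$, and define $A$ by $\Gamma B'AB\Gamma=v'I$. By \eqref{eq:B},
\[
\frac1{v'}\,\Gamma B'H(b)B\Gamma=\frac1{v'}\sum_i\Gamma q(y_i)\,q(y_i)'\Gamma.
\]
By \eqref{eq:small}, each probe contributes $O(e^{-2L})$, and $n_k\Gamma_{kk}^2/v'\to1$ in probability. By Lemma~\ref{lem:cost}(ii), applied with $\alpha/2$, the second phase contributes $I+o_P(1)$. For $h=Bz$ we also have $|h_k|/b_k\le2\max_l|z_l|=O(e^{-L})\|h\|_A$. So Lemma~\ref{lem:conc} applies.

Since $db=|\det B|\,du$ and $\prod c_k=1$,
\begin{equation}\label{eq:vol}
\sqrt{\det A}\,db=(v')^{m/2}\prod_{k\ne j}\frac{du_k}{u_k}\ge(v')^{m/2}ds.
\end{equation}
The $ds$-measure of $G(L+1)$ is $(1-o(1))(m+1)S^m$. Lemma~\ref{lem:dual} gives
\[
\RR(v,K)\ge(1-o(1))(m+1)(v'/2\pi)^{m/2}S^m.
\]
Let $\alpha\downarrow0$.
\end{proof}

\begin{proof}[Proof of (iii)]
\emph{Sufficiency.} On each $\Delta^j$ use the coordinates $z_k:=\ln(1+u_k)\in[0,\infty]$. Let $z_{\max}$ be the largest finite coordinate, or $0$ if there is none. Put
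\[
\mu:=\frac1{\Psi(z_{\max})}\prod_{k\ne j}(dz_k+\delta_\infty).
\]
The part of $\mu$ with $i\ge1$ finite coordinates has mass proportional to $\int_0^\infty z^{i-1}/\Psi(z)\,dz$. So $\mu$ is finite by \eqref{eq:test}.

Let $v:=\max(1+Q,v_0)$ for a large constant $v_0(m)$. We apply Lemma~\ref{lem:flat} with $2r=1/w$, so that $r\ge\sqrt v$. The coordinate $s$ is a $1$-Lipschitz function of $z$, and $\bar S-S\le w$. Consider the box with sides $z_k\in[z^*_k,z^*_k+w]$ when $z^*_k\le S$, and $z_k=\infty$ otherwise. On it, $W\ge W^*/e$ and $z_{\max}\le S+w\le\ln v$. Since $w\le1$,
\[
\int W\,d\mu\ge\frac{w^m\,W^*}{e\,\Psi(\ln v)}.
\]
Normalising $\mu$ gives \eqref{eq:any}. The range $1+Q<v_0$ is absorbed in $c$, because $\Psi(0)>0$.

\emph{Necessity.} Take $a=\infty$ and $\alpha=1/2$ in the lower bound of (ii). Choose $v_i$ so that the corresponding $S_i$ equals $2^i$, and write $L_i$, $\rho_i$, $G_i$ accordingly. For $i_0\le i_1$, run the following scheme. At stage $i=i_0,\dots,i_1$, use the probes of size $\rho_i$. If the resulting $\hat b$ lies in $G_i(L_i)$, run the second phase for $v_i$ and stop. Otherwise go on to the next stage, if there is one.

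The sets
\[
O_i:=G_i(L_i+1)\cap\{\max_k\ln(1+u_k)>S_{i-1}\}
\]
are disjoint, and $O_i$ has $ds$-measure at least $(m+1)(1-2^{-m}-o(1))S_i^m$. Let $b\in O_i\cap\Delta^j$ and $i_0\le n<i$, with $i_0$ large. Some $b_k$ is at most $e^{-\rho_n}$, while $b_j\ge1/(m+1)$. Stopping at stage $n$ requires $\ln(\beta_j/\beta_k)\le e^{S_n-L_n}\le\rho_n/2$. By \eqref{eq:probe}, it therefore requires
\[
E_{(k)}/E_{(j)}\le2(m+1)e^{-\rho_n/2}.
\]
The right side also bounds the probability of this event. These bounds have a sum over $n\ge i_0$ that vanishes as $i_0\to\infty$. So under $\PP_b$ the second phase is run at stage $i$ with probability $1-o(1)$, uniformly in $i$, $i_1$ and $b$.

On that event at most $(m+1)i$ probes are used. They cost $o(v_i)$, so $V+1\le v_i$. They add $O(ie^{-2L_i})=o(1)$ to the normalised matrix in (ii), so Lemma~\ref{lem:conc} applies as before.

Fix $i_0$ large, and put $\Phi(v):=c(1+v)^{m/2}\Psi(\ln(1+v))$. By Lemma~\ref{lem:dual} and \eqref{eq:vol}, the sums $\sum_{i=i_0}^{i_1}v_i^{m/2}S_i^m/\Phi(v_i)$ are bounded independently of $i_1$. Since $\ln(1+v_i)\le2S_i$, we obtain
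\[
\sum_i\frac{2^{im}}{\Psi(2^{i+1})}<\infty.
\]
As $\Psi$ is monotone, this implies \eqref{eq:test}.
\end{proof}

\begin{Rem}[The constant $J_K$]
For $m=1$,
\[
J_K=\int_0^1\sup_{y\in K\setminus\{0\}}\frac{e^y-1}{y\,(1-b+be^y)}\,db.
\]
For every $m$, $J_K\to m^{-m/2}/m!$ as $K$ shrinks to $\{0\}$. When $m=1$, this recovers the leading term of the Black--Scholes price in \cite{OC}.
\end{Rem}

\begin{Rem}[Why $Q$ replaces $\Sigma$]
With unrestricted jumps, no strategy has a bound in terms of $\Sigma=H(0)$ alone. Take $m=1$ and the scheme with the single jump $-a$. The paths in the proof of Lemma~\ref{lem:dual} have $\Sigma_1\to(1-e^{-a})^2<1$. Choosing $b=1-1/\tau_1$ when $\tau_1\ge1$ gives $\liminf_{a\to\infty}\EE Z^*\ge\int_1^\infty(e\tau)^{-1}d\tau=\infty$. So in an $\R$-rich market, $W^*/U$ is unbounded on $\{\Sigma\le1\}$ for every $U\in\mathcal U$.
\end{Rem}

\begin{Cor}[Asymptotics on every path]
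For each $\alpha>0$ there are a prior $\nu$ and a constant $c(m,\alpha)$ such that, with $\bar Q:=Q+16$,
\[
\ln\frac{W^*}{W_\nu}\le\frac m2\ln\bar Q+m\ln\ln\bar Q+(1+\alpha)\ln\ln\ln\bar Q+c(m,\alpha)\quad\text{on }\Lambda.
\]
In an $\R^m$-rich market, no $U\in\mathcal U$ satisfies such a bound with $\alpha=0$. The error of $W_\nu$ is at most $(m/2+o(1))\ln t$ whenever $Q_t=O(t)$, and it is $o(t)$ whenever $\ln\bar Q_t=o(t)$. On the domain \eqref{eq:olddomain} with $\theta^{(0)}=0$, a single prior has error at most $\frac m2\ln(1+\tr\Sigma_t)+O(1)$, uniformly over all paths and times.
\end{Cor}

\begin{proof}
Apply Theorem~\ref{thm:main}(iii) to $\Psi(z)=(1+z)^m\ln^{1+\alpha}(e+z)$, which satisfies \eqref{eq:test} exactly when $\alpha>0$. The last statement follows from Theorem~\ref{thm:main}(i) and Remark~\ref{rem:sigma}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ch} Chernoff, H. (1953) \emph{Locally optimal designs for estimating parameters}. Annals of Mathematical Statistics, 24(4): 586--602.

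\bibitem{KW} Kiefer, J., Wolfowitz, J. (1960) \emph{The equivalence of two extremum problems}. Canadian Journal of Mathematics, 12: 363--366.

\bibitem{HR} Robbins, H. (1970) \emph{Statistical methods related to the law of the iterated logarithm}. Annals of Mathematical Statistics, 41(5): 1397--1409.

\bibitem{HF} F\"ollmer, H. (1981) \emph{Calcul d'It\^o sans probabilit\'es}. S\'eminaire de Probabilit\'es, 15: 143--150.

\bibitem{YS} Shtarkov, Yu.~M. (1987) \emph{Universal sequential coding of single messages}. Problems of Information Transmission, 23(3): 175--186.

\bibitem{TC} Cover, T. (1991) \emph{Universal portfolios}. Mathematical Finance, 1(1): 1--29.

\bibitem{FJ} Jamshidian, F. (1992) \emph{Asymptotically optimal portfolios}. Mathematical Finance, 2(2): 131--150.

\bibitem{NN} Nesterov, Yu., Nemirovskii, A. (1994) \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM.

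\bibitem{JR} Rissanen, J. (1996) \emph{Fisher information and stochastic complexity}. IEEE Transactions on Information Theory, 42(1): 40--47.

\bibitem{OC} Ordentlich, E., Cover, T. (1998) \emph{The cost of achieving the best portfolio in hindsight}. Mathematics of Operations Research, 23(4): 960--982.

\bibitem{BK} Blum, A., Kalai, A. (1999) \emph{Universal portfolios with and without transaction costs}. Machine Learning, 35: 193--205.

\bibitem{XB} Xie, Q., Barron, A. (2000) \emph{Asymptotic minimax regret for data compression, gambling, and prediction}. IEEE Transactions on Information Theory, 46(2): 431--445.

\bibitem{HK} Hazan, E., Kale, S. (2015) \emph{An online portfolio selection algorithm with regret logarithmic in price variation}. Mathematical Finance, 25(2): 288--310.

\bibitem{CSW} Cuchiero, C., Schachermayer, W., Wong, T.-K.~L. (2019) \emph{Cover's universal portfolio, stochastic portfolio theory, and the num\'eraire portfolio}. Mathematical Finance, 29(3): 773--803.

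\bibitem{AG} Garivaltis, A. (2019) \emph{Exact replication of the best rebalancing rule in hindsight}. arXiv:1810.02485.

\bibitem{CC2} Chiu, H., Cont, R. (2022) \emph{Causal functional calculus}. Transactions of the London Mathematical Society, 9(1): 237--269.

\bibitem{VS} Spokoiny, V. (2022) \emph{Dimension free non-asymptotic bounds on the accuracy of high dimensional Laplace approximation}. arXiv:2204.11038.

\bibitem{CC3} Chiu, H., Cont, R. (2023) \emph{A model-free approach to continuous-time finance}. Mathematical Finance, 33(2): 257--273.

\bibitem{All} Allan, A., Cuchiero, C., Liu, C., Pr\"omel, D. (2023) \emph{Model-free portfolio theory: a rough path approach}. Mathematical Finance, 33(3): 709--765.

\bibitem{TLL} Tsai, C.-E., Lin, Y.-T., Li, Y.-H. (2023) \emph{Data-dependent bounds for online portfolio selection without Lipschitzness and smoothness}. Advances in Neural Information Processing Systems, 36.

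\bibitem{HC} Chiu, H. (2024) \emph{Model-free portfolio allocation in continuous-time}. arXiv:2411.05470. Numbering follows the revised version.

\bibitem{HS} Han, X., Schied, A. (2025) \emph{Universal portfolios in continuous time: an approach in pathwise It\^o calculus}. arXiv:2504.11881.

\bibitem{AR} Agrawal, S., Ramdas, A. (2026) \emph{Cover meets Robbins while betting on bounded data: $\ln n$ regret and almost sure $\ln\ln n$ regret}. arXiv:2604.20172.

\end{thebibliography}

\end{document}
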